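# Making clusterings fairer for many protected variables: a linear time algorithm and complexity results

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimal cluster modification for fairness (MCMF) problem, one moves a minimum weight set of items so that every cluster meets given bounds on its number of protected items. Davidson, Bai, Tran and Ravi used total unimodularity to solve it in polynomial time for one binary protected variable, and left several variables open. We solve MCMF exactly for r overlapping variables, n items and k clusters using

$$O\big(2^r r\log(2r)\big)\cdot n+2^{O(4^r r\log 2r)}\cdot k$$

arithmetic operations. This is linear for every fixed r. Under the Exponential Time Hypothesis, no algorithm runs in time $2^{o(2^r)}(n+k)^{O(1)}$, even for unit weights and strong fairness. Under that hypothesis, the number of variables that can be handled in polynomial time is therefore Θ(log log n). We also show that total unimodularity fails for two variables, and that penalties depending on both the item and its destination make this case **NP**-hard.

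**Keywords** Clustering · Multiple protected variables · Fairness · Algorithms · Complexity

## 1 Introduction

Clusterings of people are used to decide who is offered a service or who votes in which district. When such a clustering is found to be unfair, it may be more practical to repair it than to replace it. A repair usually has to respect several protected status variables (PSVs), such as gender, race and age. These groups overlap, so moving a person to correct one count can spoil another.

**Motivation.** Davidson et al. (2023) formalized the repair task as the MCMF problem. Their main theorem says that for one binary PSV, the natural integer linear program (ILP) has a totally unimodular (TU) constraint matrix. A linear programming (LP) solver therefore finds an optimal repair. Their experiments use up to five PSVs, but they leave the theory for multiple PSVs as future work. This paper supplies that theory.

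**Definition 1** An instance of **MCMF with r PSVs** consists of n items assigned to k clusters, and integer bounds $0\le L_{ia}\le U_{ia}\le n$ for each cluster i and PSV a. Item j has a **profile** in $\{0,1\}^r$, listing its PSV values, and an integer weight $w_j\ge0$. An assignment is **fair** if, for all i and a, the total of PSV a in cluster i lies in $[L_{ia},U_{ia}]$. The goal is to find a fair assignment minimizing the total weight of the items that change clusters, or to report that none exists.

This is objective (1) of Davidson et al. (2023). Their notion of **strong fairness** is the case $L_{ia}=\lfloor N_a/k\rfloor$, $U_{ia}=\lceil N_a/k\rceil$, where $N_a$ is the total of PSV a in the data.

**Summary of main contributions.**

1. For every fixed r, we solve MCMF deterministically with O(n + k) operations (Theorem 1). The number of clusters is unrestricted, no bound is violated, and the cost is optimal. The doubly exponential factor in the running time multiplies only k.
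2. The algorithm extends to bounded integer-valued PSVs, cluster size bounds, fixed proportional bounds and the preservation of small must-link groups (Sect. 4).
3. We answer negatively the question of whether the constraint matrix is TU for multiple PSVs. For one PSV, the TU theorem also permits an arbitrary penalty for each item and destination. We show that this generality is **NP**-hard for two PSVs (Theorem 2).
4. Under the Exponential Time Hypothesis (ETH), doubly exponential dependence on r is necessary (Theorem 3).

**Organization.** Section 2 covers earlier work and two standard tools. Section 3 gives the formulation and the algorithm. Section 4 treats variations, Sect. 5 proves the lower bound, and Sect. 6 concludes.

## 2 Related work and background

### 2.1 Previous work on fair assignment and block-structured programs

Besides their TU theorem, Davidson et al. (2023) give an O(n + k log k) algorithm for one PSV, unit weights and strong fairness. For overlapping groups and general assignment costs, Bera et al. (2019) achieve at most the optimal cost, with additive violation 4Δ + 3 when an item belongs to at most Δ groups. Bandyapadhyay et al. (2021) solve fair assignment exactly, in time exponential in the product of k and the number of profiles. Chakraborty et al. (2025) study repair for disjoint groups under a different, pair-counting distance.

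Our formulation is an n-fold integer program. Once it is written down, dynamic programming gives time $k\,n^{O(2^r)}$, and general n-fold algorithms give fixed-parameter tractability in r. The strongly polynomial bound of Cslovjecsek et al. (2021) yields at best $2^{O(r^24^r)}(n+k)^{1+o(1)}$. Theorem 1 removes the superlinear factor and separates the doubly exponential term from n.

We borrow several ideas. The use of the Steinitz lemma for proximity is due to Eisenbrand and Weismantel (2020). Solving a relaxation over the integer hulls of the blocks and finishing by dynamic programming follows Cslovjecsek et al. (2021). Lemma 4 is a prune-and-search in the manner of Megiddo (1984) and Zemel (1984). Lemma 6 is related to the proximity scaling of Hochbaum and Shanthikumar (1990). The step that lets us shrink clusters of all sizes together is Lemma 7. Our lower bound encodes element names in logarithmically many coordinates, as Bansal et al. (2016) do for vector scheduling.

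### 2.2 Two standard tools

Write $z\sqsubseteq d$ if each $z_j$ lies between 0 and $d_j$. A sum of vectors is **conformal** if every summand is ⊑ the total. For a separable convex function f, convexity in each coordinate gives

$$f(x+z)+f(x'-z)\le f(x)+f(x')\quad\text{whenever } z\sqsubseteq x'-x. \tag{1}$$

The Steinitz lemma (Grinberg and Sevast'yanov 1980) states that vectors in $\mathbb R^d$ of norm at most G and sum zero can be ordered so that every partial sum has norm at most dG. It holds for any norm.

**Lemma 1** *Consider a finite family of vectors in $\mathbb Z^d$ with $\ell_\infty$-norm at most G, where G ≥ 1.*

*(a) If its sum is zero, it splits into zero-sum groups of size at most $(2dG+1)^d$.*

*(b) If no nonempty subfamily sums to zero and its sum has $\ell_1$-norm K, it has at most $K(2dG+1)^d$ members.*

**Proof** (a) Split the family into minimal zero-sum groups. In the Steinitz order of a group, the nonempty partial sums are distinct integer points of $[-dG,dG]^d$.

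(b) Add K signed unit vectors to make the sum zero, and apply (a). Every group contains an added vector. □

## 3 An integer programming formulation and a linear time algorithm

**Theorem 1** *MCMF with r binary PSVs can be solved deterministically with $O(2^r r\log(2r)\,n)+2^{O(4^r r\log 2r)}\,k$ operations.*

An operation is a comparison, an arithmetic operation on rationals, or rounding to an integer.

### 3.1 The formulation

**Objective.** Let $\tau=2^r$, and let $\pi_1,\dots,\pi_\tau$ be the possible profiles. Suppose that cluster i starts with m items of profile $\pi_t$, of weights $w^{(1)}\ge\dots\ge w^{(m)}$. If it ends with x items of this profile, those that leave it weigh at least

$$\varphi_{it}(x)=\sum_{x<u\le m}w^{(u)}.$$

The successive slopes of $\varphi_{it}$ are $-w^{(1)},\dots,-w^{(m)},0,0,\dots$, so it is convex.

For any final counts with the correct totals, all these lower bounds are attained together. Each cluster keeps its heaviest items and sends its surplus to clusters that need more of that profile. This assignment is computed from the counts by linear time selection.

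**Constraints.** Put p = τ + r. Cluster i gets a vector $x_i\in\mathbb Z^p$. Its first τ coordinates are the final profile counts, each in [0, n]. Its last r coordinates are the PSV totals, in $[L_{ia},U_{ia}]$, and have cost zero.

Let $D=(\pi_1\cdots\pi_\tau\mid -I_r)$, and let A be the projection onto the first τ coordinates. Let $X_i$ be the set of integer vectors within these intervals that satisfy $Dx_i=0$. If b lists the profile counts of the whole data set, MCMF becomes

$$\text{minimize } f(x)=\sum_i f_i(x_i)\quad\text{subject to}\quad x_i\in X_i\ \ \forall i,\qquad \sum_iAx_i=b, \tag{P}$$

where $f_i(x_i)=\sum_t\varphi_{it}(x_{it})$.

**Moves.** Put

$$g=(2r+1)^r,\qquad \Gamma=g(2\tau g+1)^\tau .$$

A **move** is a nonzero $\gamma\in\mathbb Z^p$ with Dγ = 0 and $\|\gamma\|_1\le g$. Since A is injective on ker D, the number μ of moves is at most $(2g+1)^\tau$. We call a quantity **bounded** if it is at most $g^{O(\tau^2)}=2^{O(4^rr\log 2r)}$.

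**Lemma 2** *(a) Every integer vector in ker D is a conformal sum of moves.*

*(b) The difference of two feasible solutions of (P) is a conformal sum of integer vectors z with $\|z\|_1\le\Gamma$, $Dz_i=0$ for all i, and $\sum_iAz_i=0$.*

*(c) Let M be the set of minimizers of a separable convex function ψ on $X_i$. If v, v′ ∈ M and γ ⊑ v′ − v is a move, then v + γ, v′ − γ ∈ M. Any point of $X_i$ that no feasible move improves belongs to M.*

**Proof** For (a), split the vector into signed unit vectors and apply Lemma 1(a) to their images under D. For (b), apply (a) in each cluster and then apply Lemma 1(a) to the vectors Aγ.

The first part of (c) follows from (1). For the second, write a feasible difference as a conformal sum $\sum_s\gamma_s$ of moves. Repeated use of (1) gives

$$\psi\Big(v+\sum_s\gamma_s\Big)-\psi(v)\ge\sum_s\big(\psi(v+\gamma_s)-\psi(v)\big)\ge0.\qquad\square$$

### 3.2 Cost functions with few linear pieces

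In this subsection, each coordinate has an arbitrary finite integer interval. Its cost is convex and is given explicitly by $g^{O(\tau)}$ linear pieces with integer slopes and breakpoints. For $y\in\mathbb R^\tau$, define

$$F_i(y)=\min_{v\in X_i}\big(f_i(v)-y\cdot Av\big),\qquad F(y)=y\cdot b+\sum_iF_i(y).$$

These functions are concave. A hyperplane **crosses** a convex set if the set has points strictly on both sides of it.

**Lemma 3** *For each cluster i, one can compute in bounded time a set $V_i\subseteq X_i$ and a set of hyperplanes, called walls, with the following properties.*

*(a) For every y, the minimum defining $F_i(y)$ is attained in $V_i$.*

*(b) Each wall has the form y·Aγ = t, with γ a move and t an integer. The function $F_i$ is affine on every convex set crossed by none of its walls.*

**Proof** The breakpoints divide the box of cluster i into a bounded number of smaller boxes. Intersect each with ker D to obtain a polytope with at most $3^p$ vertices. Let $V_i$ consist of the points of $X_i$ within $\ell_\infty$-distance pg of any of these vertices.

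(a) Let z minimize $\psi=f_i-y\cdot A$ on $X_i$. Take one of the polytopes containing z. The function ψ is affine on it; let v be a minimizing vertex. By scaling, Lemma 2(a) and Carathéodory's theorem, $v-z=\sum_s\lambda_s\gamma_s$ is a conformal nonnegative combination of at most p moves.

Put $d=\sum_s\lfloor\lambda_s\rfloor\gamma_s$. Both z + d and v − d lie in the polytope. Since ψ(v − d) ≥ ψ(v), we have ψ(z + d) ≤ ψ(z). Also $z+d\in V_i$.

(b) Take the walls $y\cdot A\gamma=f_i(v+\gamma)-f_i(v)$ for all $v\in V_i$ and all moves γ with $v+\gamma\in X_i$. Suppose that none crosses Y. Choose a minimizer $v\in V_i$ at a relative interior point of Y. Each affine function $f_i(v+\gamma)-f_i(v)-y\cdot A\gamma$ is nonnegative at that point and does not change sign on Y. It is therefore nonnegative throughout Y. By Lemma 2(c), v is a minimizer throughout Y. □

The walls have only μ directions, which allows a simple search.

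**Lemma 4** *If (P) is feasible, a maximizer of F can be found with ck operations, where c is bounded.*

**Proof** A **region** is a polytope defined by upper and lower bounds on the forms y·Aγ. It has at most 2μ constraints, so its vertices can be listed in bounded time.

Feasibility implies that F is bounded above. Hence F attains its maximum at a vertex of the arrangement of all walls and coordinate hyperplanes. Let W ≥ 1 bound the absolute values of the slopes. By Cramer's rule, that vertex lies in the box $\|y\|_\infty\le\tau g^\tau W$. This box is a region, because $(e_t,\pi_t)$ is a move for each unit vector $e_t$.

We maximize F recursively over a region Y. We keep a list of k′ *live* clusters. For all other clusters $F_i$ is affine on Y, and we store only the sum of these functions. If k′ = 0, we examine the vertices of Y.

*Choosing a side of a wall.* Suppose that y·Aγ = t crosses Y, and that all bounds defining Y are multiples of 1/q, for a positive integer q. The function

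$$H(s)=\max\{F(y):y\in Y,\ y\cdot A\gamma=s\}$$

is concave and piecewise linear. Each breakpoint, and each endpoint of its domain, is the value of y·Aγ at a point determined by τ independent walls or constraints of Y. The corresponding determinant has absolute value at most $g^\tau$. Such a value thus equals t or differs from t by at least $\zeta=1/(qg^\tau)$.

It follows that H is defined and affine on [t, t + ζ]. We compute H(t) and H(t + ζ) by two recursive calls on regions of smaller dimension, whose bounds are multiples of ζ. Their comparison identifies a closed side of the wall containing a maximizer, and we restrict Y to that side.

*Halving the live clusters.* Let C ≥ 1 bound the number of walls per cluster, and put $L=\lceil\log_2 2C\rceil$. For each direction, repeat the following L times. Take the median of the walls of live clusters that have this direction and cross Y, counted with multiplicity, and choose a side of it.

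At most $Ck'/2^L\le k'/2$ walls then cross Y. By Lemma 3(b), all but at most k′/2 clusters can be added to the stored affine function.

For regions of dimension at most d, the work satisfies

$$T_d(k')\le 2\mu L\,T_{d-1}(k')+T_d(\lfloor k'/2\rfloor)+c_0k',$$

where $c_0$ is bounded, $T_d(0)\le c_0$ and $T_0(k')\le c_0(k'+1)$. Thus $T_\tau(k)\le (O(\mu L))^\tau c_0k$, and this coefficient is bounded. □

**Lemma 5** *Under the assumptions of this subsection, (P) can be solved with ck operations, where c is bounded.*

**Proof** Assume that (P) is feasible. Otherwise one of the steps below fails, and we report infeasibility. Find a maximizer y of F. Let $M_i$ be the set of minimizers defining $F_i(y)$, and put $Z_i=\operatorname{conv}(AM_i)$.

The superdifferential of $F_i$ at y is $-Z_i$. Optimality of y therefore gives $b\in\sum_iZ_i$, and Lemma 3(a) gives $Z_i=\operatorname{conv}(A(M_i\cap V_i))$.

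*Step 1: A fractional solution.* The hyperplanes $\{w:w\cdot A\gamma=0\}$ have at most $(2\mu)^\tau$ open cells. Choose one w in each cell; this computation depends only on r and takes bounded time. Let $v_i^w$ maximize w·Av over $M_i\cap V_i$, and hence over $M_i$.

By Lemma 2, every other point of $M_i$ differs from $v_i^w$ by a sum of moves with w·Aγ < 0. So $v_i^w$ is the maximizer for every vector in the cell of w. Consequently, the points $\sum_iAv_i^w$ include all vertices of $\sum_iZ_i$.

Express b as a convex combination of at most τ + 1 of these points. To do this in bounded time, discard points one at a time as long as b remains in their convex hull. Each test is an LP in O(τ) variables, and an LP with d variables and m constraints takes $2^{O(d^2)}m$ operations (Dyer 1986). We obtain $u_i\in\operatorname{conv}M_i$ with $\sum_iAu_i=b$, each given as a combination of at most τ + 1 points.

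*Step 2: Few fractional clusters.* Scan the clusters, keeping at most τ whose combination uses more than one point. When there are τ + 1 such clusters, replace their coefficients by a basic nonnegative solution of the equations that preserve their total image under A and their coefficient sums. There are 2τ + 1 equations, so one of these clusters is left with a single point. At the end, $u_i\in M_i$ for all but at most τ clusters.

*Step 3: A nearby optimum.* We claim that every $u_i$ is within $\ell_\infty$-distance g of $M_i$. Among distributions on $M_i$ with mean $u_i$, choose one minimizing the expected squared Euclidean norm. Suppose that two support points v, v′ differ by more than g in some coordinate. Some move γ ⊑ v′ − v is nonzero in that coordinate, so γ·(v′ − v − γ) > 0. Shifting equal masses from v, v′ to v + γ, v′ − γ keeps the mean and lowers the expectation. These points lie in $M_i$ by Lemma 2(c), a contradiction. The claim follows.

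Hence there are $x_i\in M_i$ with $\|x-u\|_1\le\tau pg$ and $\|b-\sum_iAx_i\|_1\le\tau^2g$. Let $x^*$ be an optimum of (P) closest to x in $\ell_1$-norm, and split each $x_i^*-x_i$ conformally into moves.

Suppose that a nonempty subfamily of these moves, with sum z, has $\sum_iAz_i=0$. Then f(x + z) ≥ f(x), since every $x_i$ lies in $M_i$. By (1), $x^*-z$ is a closer optimum. No such subfamily exists, so Lemma 1(b) gives $\|x^*-x\|_1\le\tau^2g\Gamma$. Therefore

$$\|x^*-u\|_1\le R:=\tau^2g\Gamma+\tau pg=g^{O(\tau)}.$$

*Step 4: Dynamic programming.* Process the clusters in order. For cluster i, consider the points of $X_i$ within distance R of $u_i$. Record the least cost of reaching each integer partial sum within distance R of $\sum_{j\le i}Au_j$. There are at most $(2R+1)^{\tau+p}$ transitions per cluster, which is bounded. By Step 3, the entry for b after the last cluster is optimal. □

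### 3.3 Reducing the number of linear pieces

In general, a coordinate cost is stored as an *unsorted* list of the slopes of its first unit steps, followed by at most one further linear piece. Additive constants are ignored. This form is preserved when we shorten the interval of a coordinate and discard the slopes outside it.

The **size** $n_i$ of cluster i is the total length of its lists, so initially $\sum_in_i=n$. Set

$$a=4pg\mu,\quad \delta=\frac1{8ag},\quad \varepsilon=\frac{\delta}{4\mu},\quad B=\frac{3p\Gamma}{\varepsilon},\quad n_0=B\Gamma .$$

Then $4ag^2\le n_0\le g^{O(\tau)}$. A cluster is **large** if $n_i\ge n_0$, and **small** otherwise. Let N be the total size of the large clusters.

We form a **coarse** objective f′ as follows. In a large cluster, divide each list by rank into consecutive groups of $\ell_i=\lceil n_i/B\rceil$ slopes, the last group possibly smaller. Replace each slope by the largest in its group. Small clusters keep their costs. Lemma 5 applies to f′, and the feasible set is unchanged. Let x be the coarse optimum it returns.

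**Lemma 6** *Some optimum $x^*$ for f satisfies $\|x^*-x\|_1\le\varepsilon N$.*

**Proof** Choose $x^*$ closest to x, and decompose $x^*-x$ by Lemma 2(b). Call a coordinate of a large cluster i *short* if $x^*$ and x differ there by less than $\ell_i+\Gamma$.

In a large cluster, the coarse slope of a step is at least its true slope. It is also at most the true slope of any step $\ell_i$ or more places later. If a summand z vanishes on all short coordinates, comparing slopes in each coordinate therefore gives

$$0\le f'(x+z)-f'(x)\le f(x^*)-f(x^*-z).$$

Then $x^*-z$ is a closer optimum, which is impossible.

So every summand is nonzero on a short coordinate. As the sum is conformal, there are at most $\sum_{i\text{ large}}p(\ell_i+\Gamma)\le3pN/B$ summands. Each has norm at most Γ. □

Lemma 6 bounds the total error but does not say where it lies. We locate it by comparing the price of the same move in different clusters.

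Put $\lambda_i=\lceil n_i/a\rceil$ for large clusters and $\lambda_i=1$ for small ones. Define

$$\sigma_i(\gamma)=f_i(x_i+\lambda_i\gamma)-f_i(x_i+(\lambda_i-1)\gamma),$$

with value +∞ if $x_i+\lambda_i\gamma\notin X_i$. For each move γ, **mark** the following clusters:

- every large cluster i such that the large clusters j with $\sigma_j(\gamma)\le\sigma_i(\gamma)$ have total size at most εN/δ;
- the ⌊εN⌋ + 1 small clusters with least $\sigma_i(\gamma)$, or all small clusters if there are fewer.

The marked large clusters have total size at most μεN/δ = N/4. There are at most μ(εN + 1) marked small clusters.

**Lemma 7** *Some optimum $x^*$ for f satisfies $\|x_i^*-x_i\|_1\le n_i/(4p)$ for every unmarked large cluster, and $x_i^*=x_i$ for every unmarked small cluster.*

**Proof** Among the optima with $\|x^*-x\|_1\le\varepsilon N$, choose one minimizing

$$\Psi=\sum_{i\text{ large}}\|x_i^*-x_i\|_2^2/n_i .$$

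*Large clusters.* Call a large cluster j *far* if $\|x_j^*-x_j\|_1>\delta n_j$. The far clusters have total size at most εN/δ.

Suppose that $\lambda_i\gamma\sqsubseteq x_i^*-x_i$ for a large cluster i and a move γ. Then i is far. We claim that every large cluster j with $\sigma_j(\gamma)\le\sigma_i(\gamma)$ is far.

If such a j is not far, subtract γ from $x_i^*$ and add it to $x_j^*$. By convexity, cluster i saves at least $\sigma_i(\gamma)$, which is finite. Since $\delta n_j\le\lambda_j-1$, the point $x_j^*$ does not lie beyond $x_j+(\lambda_j-1)\gamma$ in the direction of γ, in any coordinate where γ is nonzero. Hence $x_j^*+\gamma\in X_j$, and cluster j pays at most $\sigma_j(\gamma)$. The new solution is optimal and is no farther from x in $\ell_1$-norm.

The term of Ψ for i falls by at least $(2\lambda_i-1)/n_i\ge1/a$. The term for j rises by at most $2\delta g+g^2/n_j\le1/(2a)$. This contradicts the choice of $x^*$ and proves the claim. It follows that i is marked.

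Thus, in an unmarked large cluster, a conformal decomposition of $x_i^*-x_i$ uses each move at most $\lambda_i-1\le n_i/a$ times. Its norm is at most $\mu gn_i/a=n_i/(4p)$.

*Small clusters.* Suppose that an unmarked small cluster i has $x_i^*\ne x_i$, and take a move $\gamma\sqsubseteq x_i^*-x_i$. The solutions $x^*$ and x differ in at most ⌊εN⌋ clusters. So some small cluster j marked for γ has $x_j^*=x_j$.

Transfer γ from i to j. This saves at least $\sigma_i(\gamma)$ and costs $\sigma_j(\gamma)\le\sigma_i(\gamma)<\infty$. It preserves optimality, the $\ell_1$-distance from x and all large clusters. It also reduces the distance on unmarked small clusters. Repeating the transfer completes the proof. □

**Proof of Theorem 1** Build the lists with O(rn + τk) operations. While a large cluster exists, perform the following round.

1. Solve the coarse problem by Lemma 5. Stop if it is infeasible.
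2. Compute the marks.
3. Fix every unmarked small cluster at $x_i$, subtract $Ax_i$ from b, and remove the cluster.
4. In every unmarked large cluster, restrict each coordinate to within $\lfloor n_i/(4p)\rfloor$ of its value in $x_i$.

When no large cluster remains, apply Lemma 5 to the true objective. By Lemma 7, every round retains an optimum, so the algorithm is correct.

Step 4 leaves at most $n_i/2$ slopes in an unmarked large cluster. Hence N falls to at most 5N/8 in each round. At most N + μ(εN + 1) ≤ 3μN clusters survive the round.

The group boundaries, the values $\sigma_i(\gamma)$ and the new intervals require only $g^{O(\tau)}$ order statistics of each list. Recursive selection finds them with O(Nτ log g) operations in total. The marks are found by weighted selection. Thus a round with k′ clusters costs O(Nτ log g) + ck′, where c is bounded.

The first terms sum to O(nτ log g). There are O(log(2 + n/k)) rounds with N > k, and their second terms sum to

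$$O\big(ck\log(2+n/k)\big)=O\big(n+ck\log 2c\big).$$

In the remaining rounds, the bound of 3μN on surviving clusters makes the second terms sum to O(cμk). Since $\tau\log g=O(2^rr\log 2r)$, the theorem follows. □

Numbers do not grow from round to round, because every slope used is an input slope. Within Lemma 5, they arise from sums over clusters and from linear systems of bounded size, at recursion depth at most τ. Their bit length is therefore at most a bounded multiple of $\log(n+k+\max_jw_j)$.

## 4 Other variations that are and are not tractable

**Weighted or Ordinal Protected Variables.** Let PSV values lie in {−Δ, …, Δ}, with bounds in [−nΔ, nΔ]. The proof of Theorem 1 applies with $\tau=(2\Delta+1)^r$ and $g=(2r\Delta+1)^r$. The time is O(n + k) for fixed r and Δ.

**Cluster Sizes and Proportional Bounds.** A PSV equal to 1 on every item bounds the cluster sizes, as Davidson et al. (2023) observe. One can also require a group to form at least a fixed fraction s/t of every *modified* cluster. Use a PSV with value t − s on members and −s on other items, with lower bound 0. Upper bounds are symmetric.

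**Preserving Must-Link Constraints.** Suppose that the given clustering satisfies must-link constraints whose connected components have at most Δ items. Contract each component to one item by adding profiles and weights. This gives the weighted case, so the constraints can be preserved in linear time for fixed r and Δ. With unrestricted components, even feasibility is **NP**-complete (Davidson et al. 2023, Theorem 3).

**Failure of Total Unimodularity.** Consider the ILP with a variable $z_{ij}$ for assigning item j to cluster i. Take two PSVs P and Q, and items 1, 2, 3, 4 with profiles 11, 10, 11, 01. Select the columns

$$z_{11},\ z_{12},\ z_{22},\ z_{23},\ z_{33},\ z_{34},\ z_{14}.$$

Select the assignment rows of items 2, 3 and 4, the upper bound rows for P in clusters 1 and 2, and those for Q in clusters 1 and 3. The result is the incidence matrix of a 7-cycle, whose determinant is ±2.

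**Destination-Dependent Penalties.** The failure of TU has an algorithmic consequence when item j has an arbitrary penalty $c_{ij}$ for being placed in cluster i. Related hardness results are known for matchings with non-laminar classes (Nasre et al. 2019).

**Theorem 2** *With two binary PSVs and penalties $c_{ij}\in\{0,1\}$, deciding whether a fair assignment of cost zero exists is **NP**-complete.*

**Proof** Membership in **NP** is clear. We reduce from 3-SAT. For each occurrence o of a variable, create clusters (o, 0) and (o, 1). All bounds are [0, 1]. Each of the following items has penalty zero exactly in the listed clusters.

1. Each occurrence o has an item of profile 11, with clusters (o, 0) and (o, 1).
2. Order the occurrences of each variable cyclically. Each o, with successor o′, has an item of profile 10, with clusters (o, 0) and (o′, 1).
3. Each clause has an item of profile 01. Its clusters are the pairs (o, β) such that o is in the clause and the value β makes its literal true.

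In a fair assignment of cost zero, let (o, v(o)) be the cluster not taken by the item of the first kind for o. Other items can use only these clusters. Items of the second kind force v(o) ≤ v(o′) around each cycle, so v is a truth assignment. Items of the third kind show that it satisfies the formula.

Conversely, let v be a satisfying assignment. Put the first item of o in (o, 1 − v(o)). Put its second item in (o, 0) if the variable is false, and in (o′, 1) otherwise. Put each clause item in the cluster of a true literal. All bounds hold. □

## 5 Computational intractability for many protected variables

We now show that doubly exponential dependence on r is needed even in the most basic setting.

**Strongly Fair Modification (SFM)**

Instance: A clustering of items with r binary PSVs, and an integer K.

Question: Can it be made strongly fair for all PSVs by moving at most K items?

**Theorem 3** *Unless ETH fails, SFM has no algorithm with running time $2^{o(2^r)}(n+k)^{O(1)}$.*

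**Proof** An instance of 3-DIMENSIONAL MATCHING has disjoint sets $W_1,W_2,W_3$ of size q, and M ≥ q triples from $W_1\times W_2\times W_3$. The question is whether q of the triples cover all elements. The standard reduction from 3-SAT (Garey and Johnson 1979), with each variable gadget sized by the number of occurrences of its variable, makes q linear in the number of clauses. By the sparsification lemma (Impagliazzo et al. 2001), ETH therefore excludes time $2^{o(q)}$.

Put $\ell=\lceil\log_2(q+2)\rceil$ and r = ℓ + 6. Give the elements of each $W_s$ distinct names in $\{0,1\}^\ell\setminus\{\mathbf 0,\mathbf 1\}$. We write a profile as its first ℓ coordinates followed by its last six. For $u\in W_s$, define

$$u^+=(u;e_s),\qquad u^-=(\mathbf 1-u;e_{s+3}).$$

Also define $Z=(\mathbf 1;\mathbf 1)$, $Y=(\mathbf 1;\mathbf 0)$ and h = Z + 2Y. The six profiles $u^\pm$ of any triple sum to h. The clusters are as follows.

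1. Each triple has a cluster with nine items: its six element profiles, one Z and two Y.
2. A *receiver* for a profile π is a cluster whose items each have exactly one nonzero PSV and together sum to h − π. There is one receiver for each $u^+$ and each $u^-$. There are M − q receivers for Z and 2(M − q) for Y.

Let K be the number of receivers. Each triple cluster sums to 2h, and the deficits of the receivers sum to qh + (M − q)h = Mh. The data therefore sum to kh, so strong fairness requires every cluster to sum to exactly h.

Suppose that a perfect matching exists. The clusters of its triples release their six element items, and all other triple clusters release Z, Y, Y. These K items fill the receivers exactly.

Conversely, suppose that at most K moves achieve strong fairness. Every receiver needs an arrival. So each receives exactly one item, and triple clusters receive none.

Each deficit has at least two nonzero coordinates, so no item with a single nonzero PSV can be that arrival. Receivers thus lose nothing, and a receiver for π gets an item of profile exactly π.

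The last six coordinates force a triple cluster to keep either Z and none of its element items, or all six element items and not Z. Each $u^+$ is released exactly once. Hence the triples that release their element items form a perfect matching.

The instance has size polynomial in q, and $2^r=O(q)$. The stated algorithm would thus run in time $2^{o(q)}$. □

**Corollary 1** *Fix η > 0. For $r\le(\frac12-\eta)\log_2\log_2n$, MCMF can be solved with $(n+k)\,n^{o(1)}$ operations. Under ETH, SFM has no polynomial time algorithm on the instances with $r\le(1+\eta)\log_2\log_2n$.*

**Proof** The first statement follows from Theorem 1. For the second, add items of profile zero to a triple cluster in the reduction until $\log_2n\ge2^{r/(1+\eta)}$. This does not change the answer, and the instance has size $2^{o(q)}$. □

## 6 Discussion, conclusions and future work

Total unimodularity is lost as soon as two protected groups overlap, yet MCMF can be solved exactly in linear time for any fixed number of PSVs. The reason is that once an item's penalty has been paid, it is interchangeable with every other moved item of its profile. Theorem 2 shows that tractability is lost without this property, and Theorem 3 limits how fast the number of PSVs can grow. The results are theoretical: the coefficient of k is very large, and we report no experiments.

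**Future Work:** Our bounds leave a gap between $2^r$ and roughly $4^r$ in the exponent. The square comes from dynamic programming over a proximity ball, as it does in the question on integer programs with few constraints studied by Rohwedder and Węgrzycki (2025). Chen et al. (2026) recently improved the dependence on the largest coefficient for such programs. It would be interesting to know whether their methods can accommodate separate constraints for every cluster. Proportional bounds with unrestricted denominators also fall outside our linear time result.
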